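\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Green}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Bf}{\mathcal{B}}
\newcommand{\D}{\mathrm{D}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\title{Operator-based mixed models with variable coefficients and arbitrary designs, at a cost independent of the sample length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the operator-based mixed model for functional data, the serial covariance is the Green's function of a differential operator. Markussen derived approximate formulae of linear cost for constant coefficients and equidistant sampling. We allow any design of $N$ points and operators with piecewise polynomial coefficients. After $O(N)$ operations that do not involve the operator, the log determinant and the quadratic form in the likelihood are obtained in $O(J)$ operations, where $J$ is the number of pieces. Each value or derivative of the predicted curve then takes $O(1)$ operations. Coefficients, break points and boundary conditions may change between evaluations, and the error is below any prescribed power of $1/N$. These orders of cost are optimal.
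\end{abstract}

\section{Introduction}

This paper shows that the serial covariance in a functional mixed-effects model can be changed, and the likelihood and the predictions recomputed, at a cost that does not grow with the number of sample points. We observe $M$ curves at arbitrary points $0<t_1<\dots<t_N<1$, and the stacked observations follow the model of Markussen \cite{Mar},
\begin{equation}\label{model}
 y=\Gamma\beta+Zu+x+\varepsilon\in\R^{MN}.
\end{equation}
Here $\Gamma$ has full column rank $p$. The vectors $u\sim\mathcal N_q(0,\sigma^2G)$, $x$ and $\varepsilon\sim\mathcal N(0,\sigma^2\Id)$ are independent. The vector $x$ holds the readings of $M$ independent centred Gaussian processes with covariance $\sigma^2\Green$, where $\Green$ is the Green's function of an operator $\mathscr L=\sum_l\mathscr K_l^\dagger\mathscr K_l$ of order $2k$. Inference requires the inverse and the determinant of
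\[
 A_0=\Id+R_0,\qquad R_0=\{\Green(t_n,t_{n'})\}_{n,n'=1,\dots,N},
\]
for every operator that is tried during estimation.

The main result of \cite{Mar}, its Theorem 2, evaluates operator approximations to these quantities. It gives the approximate predictor and its derivatives at the sample points in $O(N)$ operations, and a closed form for the integrand of the approximate log determinant. It requires an equidistant design, constant coefficients, separated boundary conditions and distinct characteristic roots. The errors of the predictor and the determinant are not bounded there, and the correction of the bias is left open.

Exact methods of linear cost apply to arbitrary designs. They use the Kalman filter \cite{WA}, semiseparable matrices \cite{AC,Pal} or kernel packets \cite{CDT}, and \cite{DTZ} covers variable coefficients. Each of them goes through all $N$ observations again when the operator changes. Two kinds of approximation avoid this. For stationary equidistant series one can store lagged products and use a long autoregression \cite{MZ,PE}. For general designs one can project the data on a fixed basis that serves a family of stationary kernels \cite{Gre}. The example in Section \ref{secexplicit} shows that such a basis needs a number of functions proportional to $N$ to reach an error $o(1/N)$, even for Brownian motion.

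Our main result, Theorem \ref{main}, drops the four restrictions of \cite{Mar}, reduces the error to $N^{-\gamma}$ for any prescribed $\gamma$, and removes $N$ from the cost of an evaluation. The operator may have polynomial coefficients on each of $J$ pieces, with break points that need not be known in advance. Such operators occur in spatially adaptive smoothing \cite{PSH,WDS}. Evaluating models with $J_1,\dots,J_Q$ pieces takes
\[
 O(N+J_1+\dots+J_Q)
\]
operations, against $O(QN)$ for the exact methods. This is the order of the size of the input. Each predicted value or derivative adds $O(1)$. For infinitely differentiable coefficients the cost of an evaluation is below any fixed positive power of $N$ (Corollary \ref{smooth}).

The proof draws on several known devices. The reduction of a determinant to a boundary matrix is classical; see \cite{For} and \cite[Chapter XIII]{GGK}. Joining subintervals is the principle of multiple shooting \cite{AMR} and of parallel smoothers \cite{SG}, and Robin data are used for this purpose in \cite{GBM}. The statistics we store are iterated sums \cite{DET}, and their values on subintervals are recovered by group inversion as in \cite{KL}. We also use a decomposition of intervals from the theory of range queries \cite{AS}, and interpolation in parameters as in \cite{GGMM}. Interpolation alone does not suffice, since each node would cost $O(N)$ and the number of parameters grows with $J$. The new step is to compress short blocks of data for all operators simultaneously. This makes the nodes cheap enough that local solutions can be tabulated on every scale within $O(N)$ operations.

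Section \ref{secinf} lists the quantities needed for inference. Section \ref{secmath} condenses the data on an interval into a bounded number of coefficients and proves the main theorem. Section \ref{secstat} applies it to the model \eqref{model}.

\section{Inference in the mixed-effects model}\label{secinf}

We quote the following standard facts from \cite{Har,Hen}. Let $A$ be block diagonal with $M$ blocks $A_0$, and put
\[
 \Psi(\beta,u)=(y-\Gamma\beta-Zu)^\top A^{-1}(y-\Gamma\beta-Zu)+u^\top G^{-1}u .
\]
Let $B$ be half the Hessian of $\Psi$. The minimizer $(\hat\beta,\hat u)$ consists of the maximum likelihood estimate of $\beta$ and the best linear unbiased predictor of $u$. Its error covariance is $\sigma^2B^{-1}$. The restricted likelihood is maximized over $\sigma^2$ by $\hat\sigma^2=\min\Psi/(MN-p)$, which we assume positive. Up to a constant, minus twice the profiled log restricted likelihood is
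\begin{equation}\label{reml}
 (MN-p)\log\hat\sigma^2+M\log\det A_0+\log\det G+\log\det B .
\end{equation}
The problem is therefore to compute, for given vectors $z\in\R^N$,
\begin{equation}\label{targets}
 \log\det A_0,\qquad z^\top A_0^{-1}z,\qquad f_z(t)=\sum_{n=1}^N\Green(t,t_n)(A_0^{-1}z)_n .
\end{equation}
The predictor of the $m$th curve is $f_z$, with $z$ the $m$th section of $y-\Gamma\hat\beta-Z\hat u$.

\section{Condensation of discrete data}\label{secmath}

Fix integers $k\ge1$, $d\ge0$ and reals $\Lambda\ge1$, $0<\kappa\le1$. The letter $C$ denotes constants that depend only on these four numbers. A quantity is \emph{moderate} if it is bounded by $N^C$. The constants in $O(\cdot)$ may also depend on the accuracy exponent $\gamma$, and $N$ is assumed large in terms of all five numbers. We scale the data so that $|z_n|\le1$ for all $n$.

For an interval $I=(c,c']\subset[0,1]$ and $f$ in the Sobolev space $H^k(I)$, define the column vectors
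\[
 \mathbf f=(f,\dots,f^{(k-1)}),\qquad \D f=(f,\dots,f^{(k)}),\qquad Y_f=(\mathbf f(c),\mathbf f(c')).
\]
We use the norm $\|f\|_I^2=|\mathbf f(c)|^2+\int_I|f^{(k)}|^2$. It satisfies $\sup_I|\mathbf f|\le C\|f\|_I$, however short $I$ is.

Let $\theta=\{\theta_{ij}\}_{i,j=0,\dots,k}$ be a real symmetric matrix of polynomials of degree at most $d$. We call $(\lambda,\theta)$ \emph{admissible on $I$} if the coefficients of $\theta$ lie in $[-\Lambda,\Lambda]$ and
\begin{equation}\label{adm}
 N^{1-2k+\kappa}\le\lambda\le N^\Lambda,\qquad \theta(t)\succeq0,\quad \theta_{kk}(t)\ge1/\Lambda\quad(t\in I).
\end{equation}
An \emph{admissible model with $J\le N$ pieces} consists of
\begin{itemize}
\item break points $0=b_0<\dots<b_J=1$ and a pair $(\lambda_j,\theta_j)$ admissible on each piece $(b_{j-1},b_j]$, on which we put $\Theta=\lambda_j\theta_j$;
\item an orthogonal projection $\Pi$ and a symmetric matrix $\Omega$ on $\R^{2k}$, with $\|\Omega\|\le N^\Lambda$.
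\end{itemize}
On $\mathcal H=\{f\in H^k(0,1):\Pi Y_f=Y_f\}$ we require that
\begin{equation}\label{coer}
 \En(f,f):=\int_0^1(\D f)^\top\Theta\,\D f\,dt+Y_f^\top\Omega Y_f\ \ge\ N^{-\Lambda}\|f\|_{(0,1]}^2 .
\end{equation}
The Green's function $\Green$ is the reproducing kernel of $(\mathcal H,\En)$.

A penalty $\sum_l\int|\mathscr K_lf|^2$ has the form of the integral in \eqref{coer}. The pairs $(\Pi,\Omega)$ describe all self-adjoint boundary conditions, periodic ones included. Hence every fixed positive definite self-adjoint operator in \cite{Mar} is admissible for large $\Lambda$, with $J=1$, $d=0$ and $\lambda=1$. Condition \eqref{adm} also lets the smoothing parameter vary with $N$. It asks that the bandwidth $(\lambda/N)^{1/(2k)}$ exceed the mean spacing $1/N$ by a small power of $N$.

We write $\mathscr Lf=0$ in terms of the state $s=(\mathbf f,\pi)\in\R^{2k}$, where $\pi=(\pi_0,\dots,\pi_{k-1})$, $\pi_{-1}=0$ and
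\begin{equation}\label{ode}
 \pi_{k-1}=(\Theta\,\D f)_k,\qquad \pi_i'=(\Theta\,\D f)_i-\pi_{i-1}\quad(0\le i<k).
\end{equation}
Solving the first equation for $f^{(k)}$ makes this a linear first-order system for $s$. A \emph{solution on $I$} is a right-continuous function on $[c,c']$ that obeys this system and whose only discontinuities are jumps of $\pi_0$ by $f(t_n)-z_n$ at the points $t_n\in I$. It is \emph{homogeneous} if $z$ is replaced by $0$. Homogeneous solutions satisfy $s(c')=T_Is(c)$ for a matrix $T_I$.

Put $P_f=(-\pi(c),\pi(c'))$ and
\[
 \Bf_I(f,\phi)=\int_I(\D f)^\top\Theta\,\D\phi\,dt+\sum_{t_n\in I}f(t_n)\phi(t_n).
\]
By \eqref{ode}, the derivative of $\sum_i\pi_i\phi^{(i)}$ between jumps is $(\D f)^\top\Theta\,\D\phi$. So every solution satisfies
\begin{equation}\label{green}
 \Bf_I(f,\phi)=\sum_{t_n\in I}z_n\phi(t_n)+P_f^\top Y_\phi,\qquad\phi\in H^k(I).
\end{equation}
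On $(0,1]$ define the boundary operator and the boundary matrix by
\begin{equation}\label{bc}
 F=(\Id-\Pi)Y_f+\Pi(P_f+\Omega Y_f)=:F_0s(0)+F_1s(1),\qquad H=F_0+F_1T_{(0,1]} .
\end{equation}
Let $H^\circ$ be defined like $H$, but with all jumps omitted. The first proposition is the classical reduction mentioned in the introduction, in the form that we need.

\begin{prop}\label{exact}
In an admissible model there is exactly one solution on $(0,1]$ with $F=0$. Its first component is $f_z$, and
\[
 z^\top A_0^{-1}z=z^\top z-\sum_nz_nf_z(t_n),\qquad \det A_0=\det H/\det H^\circ .
\]
\end{prop}

\begin{proof}
First let $\pi_0$ jump by prescribed amounts $-r_n$. If $F=0$, then $f\in\mathcal H$, and the computation behind \eqref{green} gives $\En(f,\phi)=\sum_nr_n\phi(t_n)$ for $\phi\in\mathcal H$. Thus $f=\sum_nr_n\Green(\cdot,t_n)$. For $r=0$ we get $f=0$, and then $\pi=0$ by \eqref{ode}. So $H^\circ$ is invertible.

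Without the boundary condition, variation of constants gives
\[
 \{f(t_n)\}_n=Us(0)+R_<r,\qquad s(1)=T^\circ s(0)+Wr,
\]
where $R_<$ is strictly lower triangular and $H^\circ=F_0+F_1T^\circ$. Imposing $F=0$ shows that $R_0=R_<-U(H^\circ)^{-1}F_1W$. Imposing $r_n=-f(t_n)$ instead shows that $T_{(0,1]}=T^\circ-W(\Id+R_<)^{-1}U$. Since $\det(\Id+R_<)=1$, Sylvester's determinant identity yields
\[
 \det A_0=\det\bigl(\Id-(H^\circ)^{-1}F_1W(\Id+R_<)^{-1}U\bigr)=\det H/\det H^\circ .
\]
In particular $H$ is invertible, so the solution with $F=0$ exists and is unique. It has $r=z-R_0r$, that is, $r=A_0^{-1}z$. The remaining claims follow.
\end{proof}

The matrix $T_I$ can be exponentially large on long intervals, and the map $Y_f\mapsto P_f$ is unbounded on short ones. We use a description that stays moderate on all intervals. Put $\omega=N^\Lambda$ and call
\[
 w=\omega Y_f+P_f
\]
the \emph{input} of a solution on $I$. Homogeneous solutions have $w=H_Is(c)$ for a matrix $H_I$. If $H_I$ is invertible, every $w$ is the input of exactly one solution. We then define the \emph{profile} of $I$ to consist of two affine maps and one number,
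\[
 w\mapsto Y_f=K_Iw+g_I,\qquad w\mapsto S_I(w)=\sum_{t_n\in I}z_nf(t_n),\qquad \ell_I=\log|\det H_I| .
\]
A profile is thus a list of $O(k^2)$ numbers. Distances between matrices $\theta$ are measured by the largest difference of their polynomial coefficients.

\begin{prop}\label{analytic}
There is $\rho>0$, depending only on $k,d,\Lambda$, with the following property. Let $(\lambda,\theta^*)$ be admissible on $I$, and let $\Theta=\lambda\theta$ with $\theta$ complex symmetric and within $2\rho$ of $\theta^*$. Then $\operatorname{Re}\theta_{kk}\ge1/(2\Lambda)$ on $I$, and
\begin{equation}\label{local}
 \operatorname{Re}\Bf_I(f,\bar f)+\omega|Y_f|^2\ge C^{-1}\lambda\|f\|_I^2,\qquad f\in H^k(I).
\end{equation}
The matrix $H_I$ is invertible, and $H_I^{-1}$ and the profile are moderate. At real $\theta$ within $\rho$ of $\theta^*$, the derivatives of order $\nu$ of the profile with respect to the coefficients of $\theta$ are bounded by $c_\nu N^C$. Here $c_\nu$ depends only on $\nu,k,d,\Lambda$, and $C$ does not depend on $\nu$.
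\end{prop}

\begin{proof}
Put $\eta=f^{(k)}+\sum_{j<k}\theta^*_{kj}f^{(j)}/\theta^*_{kk}$. Since $\theta^*\succeq0$, the Cauchy--Schwarz inequality gives $(\D f)^\top\theta^*\,\D\bar f\ge\theta^*_{kk}|\eta|^2$. Gronwall's inequality gives $\|f\|_I^2\le C(|\mathbf f(c)|^2+\int_I|\eta|^2)$. As $\omega\ge\lambda$, this proves \eqref{local} at $\theta^*$. Passing to $\theta$ changes the left side by at most $C\rho\lambda\|f\|_I^2$, and $\theta_{kk}$ by at most $C\rho$. The first two claims therefore hold for small $\rho$.

Taking $\phi=\bar f$ in \eqref{green} and using \eqref{local}, we find for every solution that
\[
 \|f\|_I\le C\lambda^{-1}\Bigl(|w|+\sum_n|z_n|\Bigr).
\]
This bounds $Y_f$, $S_I(w)$ and $P_f=w-\omega Y_f$, and hence $s(c)$. Applied with $z=0$, it shows that $H_I^{-1}$ exists and is moderate. The two affine maps also have moderate coefficients. The system \eqref{ode} has moderate coefficients and there are at most $N$ jumps, so $\|H_I\|\le\exp(N^C)$ by Gronwall's inequality. Together with the bound on $H_I^{-1}$, this makes $|\ell_I|$ moderate.

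Solutions with given $s(c)$ are holomorphic in $\theta$. So the coefficients of the affine maps are holomorphic, and $\ell_I$ is the log modulus of a holomorphic function without zeros. All entries of the profile are thus harmonic and moderate on the polydisc of radius $2\rho$. The interior derivative estimates for harmonic functions give the last claim.
\end{proof}

We call $(\lambda,\theta)$ \emph{nearly admissible on $I$} if $\theta$ is real, symmetric and within $\rho$ of such a $\theta^*$. The next proposition shows that joining profiles amplifies errors by a moderate factor only.

\begin{prop}\label{glue}
Consider either
\begin{itemize}
\item[(a)] $I=(0,1]$ with an admissible model, and $F$, $H$ as in \eqref{bc}; or
\item[(b)] an interval $I$ with a nearly admissible pair, and $F=\omega Y_f+P_f$, $H=H_I$.
\end{itemize}
Divide $I$ into $n\le N^2$ intervals $I_i=(c_{i-1},c_i]$, in case (a) each within one piece. Suppose that their profiles and a moderate vector $v_0$ are known with error $\delta\le N^{-C}$. Consider the solution with $F=v_0$. Its states $s(c_i)$ are moderate. These states, the sum $\sum_{t_j\in I}z_jf(t_j)$ and $\log|\det H|$ can be computed with error $N^C\delta$ in $O(n)$ operations. In case (b) the same holds for the profile of $I$.
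\end{prop}

\begin{proof}
Case (b) has the form \eqref{bc} with $\Pi=\Id$ and $\Omega=\omega\Id$. From unknown states $s_0,\dots,s_n$, form $Y_i$, $P_i$ and $w_i=\omega Y_i+P_i$ for each $I_i$, and form $Y$, $P$ for $I$. The required states solve
\begin{equation}\label{system}
 F_0s_0+F_1s_n=v_0,\qquad Y_i-K_{I_i}w_i=v_i\quad(1\le i\le n),
\end{equation}
with $v_i=g_{I_i}$, and the required sum is $\sum_iS_{I_i}(w_i)$. Let $\mathcal M$ be the matrix of \eqref{system}.

\emph{The determinant.} The linear map $(s_{i-1},s_i)\mapsto Y_i-K_{I_i}w_i$ vanishes when $e_i=s_i-T_{I_i}s_{i-1}$ does. It therefore equals $\Xi_ie_i$ for some matrix $\Xi_i$. The map $(s_{i-1},e_i)\mapsto(w_i,Y_i-K_{I_i}w_i)$ is composed of shears and signed permutations, so it has determinant $\pm1$. It is also block triangular with diagonal blocks $H_{I_i}$ and $\Xi_i$. Hence $\log|\det\Xi_i|=-\ell_{I_i}$. In the coordinates $(s_0,e_1,\dots,e_n)$, the matrix $\mathcal M$ is block triangular with diagonal blocks $H,\Xi_1,\dots,\Xi_n$. Thus
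\begin{equation}\label{detglue}
 \log|\det H|=\log|\det\mathcal M|+\sum_{i=1}^n\ell_{I_i}.
\end{equation}

\emph{The inverse.} Suppose that \eqref{system} holds with arbitrary right-hand sides, and put $|v|=\sum_{i=0}^n|v_i|$. Let $f$ equal, on each $I_i$, the homogeneous solution with input $w_i$. Its boundary data on $I_i$ are $Y_i-v_i$ and $P_i+\omega v_i$. When \eqref{green} is summed over $i$, the terms $P_i$ telescope. With derivatives of $f$ taken piecewise, this gives
\begin{equation}\label{broken}
 |\Bf_I(f,\phi)-P^\top Y_\phi|\le C\omega|v|\,\|\phi\|_I,\qquad\phi\in H^k(I).
\end{equation}
The jumps of $\mathbf f$ have total size at most $2|v|$. Cancel each jump by adding a polynomial of degree less than $k$ to the right of it. In case (a), use $(\Id-\Pi)Y=(\Id-\Pi)v_0$ and add a polynomial of degree less than $2k$ on $[0,1]$ that moves the boundary values into the range of $\Pi$. In both cases we obtain $\phi=f+\psi\in H^k(I)$ with
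\[
 \Pi Y_\phi=Y_\phi,\qquad \sup_I|\D\psi|+|Y_\phi-Y|\le C|v| .
\]
The first equation in \eqref{system} gives $P^\top Y_\phi=(v_0-\Omega Y)^\top Y_\phi$. Inserting this and $f=\phi-\psi$ in \eqref{broken}, we get
\[
 \Bf_I(\phi,\phi)+Y_\phi^\top\Omega Y_\phi\le N^C|v|\,\|\phi\|_I .
\]
By \eqref{coer} in case (a) and \eqref{local} in case (b), $\|\phi\|_I\le N^C|v|$. So $\sup_I|\mathbf f|$, the $L^2$ norm of $f^{(k)}$ and the first $k$ components of every $s_i$ are at most $N^C|v|$.

The same bound holds for $P$. In case (b) this follows from $P=v_0-\omega Y$. In case (a), apply \eqref{broken} to the polynomials of degree less than $2k$ for which $Y_\phi$ is a coordinate vector. Finally, apply the analogue of \eqref{broken} on $(c_0,c_i]$ to $\phi(t)=(t-c_i)^j/j!$ for $j<k$. This bounds the last $k$ components of $s_i$ in terms of quantities already controlled. Hence $\mathcal M^{-1}$ exists and is moderate.

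\emph{The computation.} The profiles, the dimension of $\mathcal M$ and $\mathcal M^{-1}$ are all moderate. An error $\delta$ in the data therefore changes the solution of \eqref{system}, the sum $\sum_iS_{I_i}(w_i)$ and the right side of \eqref{detglue} by at most $N^C\delta$. Order the unknowns as $s_0,s_n,s_1,s_{n-1},\dots$, and the equations accordingly. Then $\mathcal M$ has bandwidth $O(k)$, and elimination with row interchanges gives its determinant and the solution in $O(n)$ operations. In case (b) the profile is found by taking for $v_0$ the zero vector and the $2k$ coordinate vectors.
\end{proof}

\subsection{Operator computations at constant cost}\label{secexplicit}

We count arithmetic operations, comparisons, elementary functions and table look-ups on real numbers. Integer parts are used only to form indices. A break point or prediction point $t$ is supplied with its position, meaning the number of sample points and of break points not exceeding $t$. A position that is not supplied can be found by bisection with $O(\log N)$ comparisons.

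Put
\[
 \alpha=\kappa/(4k),\qquad h=N^{\alpha-1},\qquad n_*=\lceil N^\alpha\rceil .
\]
Cut $(0,1]$ at the multiples of $h$ and at every $n_*$th sample point. This gives $O(N^{1-\alpha})$ \emph{blocks}, each of length at most $h$ and with at most $n_*$ sample points. The block of a point $t$ is found in $O(1)$ operations from its position and $\lfloor t/h\rfloor$.

\begin{prop}\label{blocks}
Let $\gamma>0$. In $O(N)$ operations one can compute, from the design and $z$ alone, an array with the following property. For every subinterval $I$ of a block and every pair nearly admissible on $I$, the profile of $I$ is obtained from the array in $O(1)$ operations with error at most $N^{-\gamma}$.
\end{prop}

\begin{proof}
Let $a$ be the left end of the block, and extend the polynomial $\Theta=\lambda\theta$ to the whole block. Since $\theta_{kk}\ge1/(2\Lambda)$ on $I$ and $h\to0$, we have $\Theta_{kk}(a)\ge\lambda/(3\Lambda)$. Substitute $t=a+h\tau$, multiply $f^{(i)}$ by $h^i$, and multiply $\pi_i$ by $h^{2k-1-i}/\Theta_{kk}(a)$. The new state $\tilde s$ obeys \eqref{ode} in the variable $\tau\in[0,1]$, with coefficients
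\[
 \frac{h^{2k-i-j}\Theta_{ij}(a+h\tau)}{\Theta_{kk}(a)}=1_{i=j=k}+\sum_{l=0}^d\xi_{ijl}\tau^l,\qquad|\xi_{ijl}|\le Ch .
\]
The jump of $\tilde\pi_0$ at $t_n$ is $\xi_0(f(t_n)-z_n)/n_*$, where by \eqref{adm}
\[
 \xi_0=\frac{n_*h^{2k-1}}{\Theta_{kk}(a)}\le CN^{2k\alpha-\kappa}=CN^{-\kappa/2}.
\]
So the operator enters only through the vector $\xi=(\xi_0,\{\xi_{ijl}\})$, and $|\xi|_\infty\le CN^{-\kappa/2}$.

Append two components to $\tilde s$: the constant $1$ and the running sum $n_*^{-1}\sum_{a<t_n\le t}z_nf(t_n)$. The extended state evolves linearly. Let $X(\tau,\tau';\xi)$ be its transfer matrix from $\tau$ to $\tau'$. Regard $\xi$ as a free complex variable with $|\xi|_\infty\le1/(2d+2)$. The leading coefficient then has modulus at least $1/2$, so the system has bounded coefficients. There are at most $n_*$ jump matrices, each unipotent and of norm at most $1+C/n_*$. Hence $X$ is holomorphic in $\xi$ and bounded by $C$. By Cauchy's estimates, its Taylor polynomial of total degree less than $\nu$ has error $O(N^{-\nu\kappa/2})$ at the actual value of $\xi$.

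We compute these Taylor polynomials in the ring of power series in $\xi$ modulo terms of degree $\nu$. For fixed $\nu$, a product or an inverse of transfer matrices over this ring takes $O(1)$ operations. Let $\Phi(\tau;\xi)$ be the fundamental matrix of the system without jumps. At $\xi=0$ the system matrix is constant and nilpotent, and its Taylor coefficients in $\xi$ are polynomials in $\tau$. Variation of constants and induction on the degree show that the Taylor coefficients of $\Phi$ are polynomials in $\tau$. They depend only on $k$ and $d$ and are computed once.

The transfer matrix across a gap is $\Phi(\tau')\Phi(\tau)^{-1}$, and the jump matrices are affine in $\xi_0$. We can therefore store the truncated series of $X(0,\tau_n;\xi)$ for all sample points $t_n=a+h\tau_n$ of all blocks in $O(N)$ operations. For any other $\tau$, the series of $X(0,\tau;\xi)$ needs one more gap matrix. The identity
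\[
 X(\tau,\tau';\xi)=X(0,\tau';\xi)\,X(0,\tau;\xi)^{-1}
\]
then gives the Taylor polynomial for $I$ in $O(1)$ operations.

Evaluate this polynomial at $\xi$ and undo the scaling. We obtain $s(c')$ and $\sum_{t_n\in I}z_nf(t_n)$ as affine functions of $s(c)$, with moderate coefficients. The profile follows by inverting $H_I$, whose inverse is moderate by Proposition \ref{analytic}. The error is $O(N^{C-\nu\kappa/2})$ with $C$ independent of $\nu$, and it remains to take $\nu$ large.
\end{proof}

\begin{theo}\label{main}
Fix $k,d,\Lambda,\kappa$ and $\gamma>0$, and let $N$ be sufficiently large. For every design and every $z\in[-1,1]^N$, one can compute in $O(N)$ operations a table that serves all admissible models as follows. Given an admissible model with $J$ pieces,
\begin{itemize}
\item[(i)] $\log\det A_0$ and $z^\top A_0^{-1}z$ are obtained in $O(J)$ operations;
\item[(ii)] after that, for any $t\in[0,1)$ and $0\le\mu\le2k$, the right derivative $\partial_t^\mu f_z(t)$ is obtained in $O(1)$ operations.
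\end{itemize}
All errors are at most $N^{-\gamma}$. The constants depend only on $k,d,\Lambda,\kappa,\gamma$.
\end{theo}

\begin{proof}
A factor between $1$ and $2$ can be moved from $\lambda$ to $\theta$. After doubling $\Lambda$ and halving $\kappa$, we may therefore assume that every $\lambda_j$ is a power of two. This leaves $O(\log N)$ possible values of $\lambda$. Let $\gamma'$ be a large constant, to be fixed at the end.

\emph{Standard intervals.} Number the block boundaries $0,1,\dots,n_0$, where $n_0=O(N^{1-\alpha})$, and put $L=\lceil N^{\alpha/4}\rceil$. Call an interval \emph{standard} if it runs from boundary $jL^l$ to boundary $j'L^l$, for integers with $l\ge0$ and $0<j'-j\le L$. There are $O(1)$ levels $l$, and on each level a block lies in at most $L^2$ standard intervals. So the standard intervals contain $O(L^2n_0)$ blocks in total, counted with multiplicity.

Every run of consecutive blocks is a disjoint union of $O(1)$ standard intervals, which are found in $O(1)$ operations. To see this, suppose that its ends are multiples of $L^l$. If it contains no multiple of $L^{l+1}$, it is standard. Otherwise remove at most one standard interval from each end so that the ends become multiples of $L^{l+1}$, and continue on the next level.

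\emph{The table.} The matrix $\theta$ has $n_\theta=(d+1)(k+1)(k+2)/2$ free coefficients. Divide $[-\Lambda,\Lambda]^{n_\theta}$ into $O(N^{\alpha/4})$ equal cubes of side $O(N^{-\alpha/(4n_\theta)})$. In each cube place a regular grid with $\nu$ nodes in each direction.

For each standard interval $I$, each $\lambda$ and each node $\theta$, compute the profiles of the blocks in $I$ by Proposition \ref{blocks}, join them by Proposition \ref{glue}(b), and store the result. A computation that meets an undefined operation is abandoned. This cannot happen at a nearly admissible node, and no other node will be used. Including the array of Proposition \ref{blocks}, the number of operations is
\[
 O(N)+O\bigl(L^2n_0\cdot N^{\alpha/4}\log N\bigr)=O(N)+O(N^{1-\alpha/4}\log N)=O(N).
\]

Let $(\lambda,\theta)$ be admissible on a standard interval $I$. For large $N$, every point of a cube containing $\theta$ is within $\rho$ of $\theta$, and hence nearly admissible on $I$. If Proposition \ref{blocks} is used with a large enough exponent, the stored profiles at the nodes of this cube have error at most $N^{-\gamma'-1}$. Tensor product Lagrange interpolation on the cube takes $O(1)$ operations and has a Lebesgue constant of order $1$. By Proposition \ref{analytic}, it returns the profile at $\theta$ with error
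\[
 O\bigl(N^{C-\nu\alpha/(4n_\theta)}+N^{-\gamma'-1}\bigr).
\]
As $C$ does not depend on $\nu$, this is at most $N^{-\gamma'}$ for a large fixed $\nu$.

An arbitrary interval consists of a run of blocks and at most two subintervals of blocks. We have thus proved the following statement.
\begin{quote}
$(*)$ Given an interval and a pair admissible on it, $O(1)$ operations produce a division of it into $O(1)$ intervals, together with their profiles with error at most $N^{-\gamma'}$.
\end{quote}
We build a second table in the same way with all jumps omitted. Propositions \ref{analytic}--\ref{blocks} and $(*)$ remain valid in that case, because the lower bounds \eqref{coer} and \eqref{local} do not use the sum over the sample points.

\emph{Proof of (i).} Apply $(*)$ to each of the $J$ pieces, and join the $O(J)$ profiles by Proposition \ref{glue}(a) with $v_0=0$. This gives $\log|\det H|$, the sum $\sum_nz_nf_z(t_n)$ and the states at the break points, with error $N^{C-\gamma'}$. The second table gives $\log|\det H^\circ|$. With $z^\top z$ stored in advance, Proposition \ref{exact} yields (i).

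\emph{Proof of (ii).} Let $b_{j-1}\le t<b_j$. The states at $b_{j-1}$ and $b_j$ determine the input $w$ of $f_z$ on this piece. This input is moderate and is known with error $N^{C-\gamma'}$. If $t=b_{j-1}$, then $s(t)$ is already known. Otherwise apply $(*)$ to $(b_{j-1},t]$ and $(t,b_j]$, and use Proposition \ref{glue}(b) with $v_0=w$. This gives $s(t)$ with error $N^{C-\gamma'}$ in $O(1)$ operations. Repeated differentiation of the first-order system expresses $\partial_t^\mu f_z(t)$ as a linear function of $s(t)$. Its coefficients are moderate and are computed in $O(1)$ operations.

The exponents $C$ do not depend on $\gamma'$, so $\gamma'=\gamma+C+1$ completes the proof.
\end{proof}

Since the break points are free, the theorem extends to operators with nonparametric coefficients.

\begin{corr}\label{smooth}
Fix an integer $r>\gamma+3\Lambda+1$. Consider models with one piece in which $\theta$ is any $\mathcal C^r$ matrix function whose derivatives of orders $0,\dots,r$ are bounded by $\Lambda$ and can be evaluated at unit cost. Keep the other admissibility conditions. After $O(N)$ operations, Theorem \ref{main}(i) holds for all such models at cost $O(N^{(\gamma+3\Lambda+1)/r})$, and Theorem \ref{main}(ii) holds for $\mu<k$. The constants now also depend on $r$.
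\end{corr}

\begin{proof}
On each of $J$ equal pieces, the Taylor polynomial of $\theta$ of degree $r-1$ has error at most $\epsilon=O(J^{-r})$ in operator norm. Adding $\epsilon\Id$ to it gives $\tilde\theta$ with $\theta\preceq\tilde\theta\preceq\theta+2\epsilon\Id$. For $J\le N$ this model is admissible with a larger constant $\Lambda$. By \eqref{coer}, its form satisfies $\En\le\tilde\En\le(1+\delta)\En$ with $\delta=O(N^{2\Lambda}J^{-r})$.

It follows that $A_0/(1+\delta)\preceq\tilde A_0\preceq A_0$. So the log determinant and the quadratic form change by at most $N\delta$. In the norm $(\En(f,f)+\sum_nf(t_n)^2)^{1/2}$, the function $f_z$ has size at most $\sqrt N$ and changes by at most $\delta\sqrt N$. By \eqref{coer}, its derivatives of order less than $k$ change by $O(N^{(\Lambda+1)/2}\delta)$. All these errors are $O(N^{3\Lambda+1}J^{-r})$. Take for $J$ a large multiple of $N^{(\gamma+3\Lambda+1)/r}$, store the positions of the break points, and apply Theorem \ref{main} with exponent $\gamma+1$.
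\end{proof}

\begin{remark}
Neumann conditions, which are recommended in \cite{Mar}, may give an improper prior. Suppose that \eqref{coer} holds only after $\sum_nf(t_n)^2$ is added to $\En(f,f)$. This is all that Proposition \ref{glue}(a) needs when the jumps are present. Theorem \ref{main} then still gives the minimizer and the minimum of $\En(f,f)+\sum_n(z_n-f(t_n))^2$, which take the places of $f_z$ and $z^\top A_0^{-1}z$.
\end{remark}

\begin{remark}
Theorem \ref{main} concerns orders of growth. Its constants increase quickly with $k$, $d$ and $\gamma$, and we make no claim about running times at practical sample sizes. The profiles and the inverses of the linear systems are moderate, so no exponentially large terms have to cancel. We have not carried out a floating point analysis.
\end{remark}

\begin{example}
Take Brownian motion, that is, $\En(f,f)=\int_0^1(f')^2$ with $f(0)=0$, and let $t_n=(n-\frac12)/N$.

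\emph{The bias of the operator approximation.} The transfer matrix of a cell $((n-1)/N,n/N]$ has determinant $1$, and both its diagonal entries equal $\cosh\vartheta:=1+1/(2N)$. Proposition \ref{exact} gives $\det A_0=\cosh N\vartheta$, where $\vartheta=N^{-1/2}-N^{-3/2}/24+O(N^{-5/2})$. The approximation to $\log\det A_0$ in \cite{Mar} is $\log\cosh\sqrt N$. Its error is therefore asymptotic to $1/(24\sqrt N)$.

\emph{Linear compression is not enough.} The matrix $R_0^{-1}$ is a second difference matrix with eigenvalues $4N\sin^2((2j-1)\pi/(4N))$, $j=1,\dots,N$. So $\Id-A_0^{-1}$ has $\lfloor N/3\rfloor$ eigenvalues of size at least $1/(N+1)$, and as many of size at most $1/(3N+1)$. Any set of fewer than $\lfloor N/3\rfloor$ linear functionals annihilates a unit vector in each of the two corresponding subspaces. The values of $z^\top A_0^{-1}z$ at these two vectors differ by at least $1/(4N)$. A method that retains only those functionals and $z^\top z$ has error at least $1/(8N)$ at one of them.

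\emph{The orders in Theorem \ref{main} are optimal.} We have $\|A_0\|\le N+1$. Changing $z$ from $0$ to a coordinate vector thus changes the quadratic form by at least $1/(N+1)$. Next, divide $(0,1]$ into $J\le N$ equal pieces and double the penalty on any one of them. This lowers $R_0$ by a positive semidefinite matrix whose last diagonal entry is at least $1/(4N)$. By concavity, $\log\det A_0$ falls by at least $1/(4N(N+1))$. For $\gamma\ge3$, a deterministic algorithm must therefore in the worst case read all $N$ observations and all $J$ pieces of each model.
\end{example}

\section{Inference with guaranteed accuracy}\label{secstat}

We finally apply Theorem \ref{main} to the formulae of Section \ref{secinf}. The bounds do not depend on $G$, on the scale of $y$, or on the conditioning of $\Gamma$ and $Z$.

\begin{corr}
Let $p$ and $q$ be fixed, $M\le N^\Lambda$, and $N$ sufficiently large. After $O(MN)$ operations, the following holds for every positive definite $G$ and every admissible model with $J$ pieces. In $O(MJ)$ operations one obtains the criterion \eqref{reml} with error at most $N^{-\gamma}$, and $(\hat\beta,\hat u)$ with an error vector $e$ satisfying $(e^\top Be)^{1/2}\le N^{-\gamma}\hat\sigma$. Each value of a predicted curve, or of a right derivative of order at most $2k$, then takes $O(1)$ operations and has error at most $N^{-\gamma}\hat\sigma$.
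\end{corr}

\begin{proof}
Let the columns $V_i$ of $V$ be an orthonormal basis of the column space of $(y,\Gamma,Z)$. Build the tables of Theorem \ref{main}, with a large exponent $\gamma'$, for the $M$ sections of each vector $(V_i\pm V_j)/2$. By polarization they give the entries of $V^\top A^{-1}V$ with error at most $2MN^{-\gamma'}$.

Condition \eqref{coer} implies $\Green(t,t)\le CN^\Lambda$, so $V^\top A^{-1}V\succeq N^{-C}\Id$. The computed matrix therefore lies between $1-\delta$ and $1+\delta$ times the true one, with $\delta=N^{C-\gamma'}$. The same then holds for the computed versions of $\Psi$, $\min\Psi$ and $B$. The error in \eqref{reml} is at most $2\delta(MN+q)+MN^{-\gamma'}$. If $(\tilde\beta,\tilde u)$ minimizes the computed version of $\Psi$, then
\[
 e^\top Be=\Psi(\tilde\beta,\tilde u)-\min\Psi\le\frac{2\delta}{1-\delta}\min\Psi\le4\delta MN\hat\sigma^2 .
\]

Since $\|A\|$ is moderate, the residual $y-\Gamma\tilde\beta-Z\tilde u$ has norm at most $N^C\hat\sigma$. It differs from the exact residual by at most $N^C\sqrt\delta\,\hat\sigma$. Expand it in the basis $V_i$ and apply Theorem \ref{main}(ii) to each term. The linear map $z\mapsto\partial_t^\mu f_z(t)$ is moderate by Proposition \ref{glue}, so the prediction has error at most $N^C(\sqrt\delta+N^{-\gamma'})\hat\sigma$. A large enough $\gamma'$ gives all the claims.
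\end{proof}

Each curve is condensed separately. The same argument therefore applies when every curve has its own $N$ sample points, with $M\log\det A_0$ replaced by the sum of the $M$ log determinants.

\end{document}
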